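# When Is the Running Time of Noisy Max with Gap Free?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noisy Top-k with Gap releases the gaps between the selected queries at no privacy cost, and it can be sampled exactly from fair coins. We ask whether the running time of an exact sampler can also be released at no cost. For bounded query answers, this is possible if and only if $e^\epsilon$ is rational, and we give a polynomial-time algorithm for that case. For rational $\epsilon$, the usual assumption in exact sampling, the running time must cost some extra $\eta>0$. An output then needs $(\frac{m}{m+1}+o(1))\log_2(1/\eta)$ random bits, where $m$ is an explicit function of its last gap, and this many bits suffice. Both the criterion and the bit count follow from a theorem that covers every purely differentially private mechanism on a finite input domain.

## 1. Introduction

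Differential privacy [9] is usually proved for an ideal algorithm, and the program that implements it may reveal more. Floating-point noise can expose the data through its low-order bits [16]. Exact discrete samplers [5] remove that problem, but their running time can expose the noise [14].

We study the running time of Noisy Top-k with Gap [7, 8]. This mechanism adds noise to $n$ queries and reports the identities of the $k$ largest, together with the gap between each one and the next. The gaps are *free*: they carry information about the data, yet the privacy parameter $\epsilon$ is unchanged. Ding et al. [6] showed how to sample the mechanism exactly, with rounded gaps, whenever $\epsilon$ is rational. Their algorithm contains sampling and tie-breaking loops of random length, and their guarantee concerns its output only.

It is natural to ask whether the running time can be made free as well. Is there an implementation with exactly the same output distribution for which the pair (output, running time) is still $\epsilon$-differentially private? If not, how many random bits does it take to get within $\eta$ of $\epsilon$?

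The answers depend on the arithmetic of $e^\epsilon$. The mechanism meets some of its privacy constraints with equality, and a free running time would have to preserve these equalities at every moment of the execution. But after finitely many coin flips, all probabilities are rational. When $m$ equalities are chained together, the sampler is forced to approximate $e^\epsilon,\dots,e^{m\epsilon}$ by fractions with a common denominator. We show that this is the only obstacle as $\eta\to0$.

Our contributions are the following.

1. For every $\epsilon$-differentially private mechanism on a finite input domain, we characterize the number of random bits that an exact sampler needs if its running time may cost an extra $\eta$ (Theorem 4.2). In particular, the running time can be free exactly when $e^\epsilon$ is rational or no privacy constraint is tight.
2. For rational $\epsilon$, and for algebraic $e^\epsilon$, we find the leading constant (Corollary 4.4). We then evaluate it for every output of Noisy Top-k with Gap (Theorem 4.5).
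3. For every rational $e^\epsilon$, we give an exact implementation of Noisy Top-k with Gap whose running time is polynomial in expectation and free (Theorem 4.6). It covers budgets such as $\epsilon=\ln2$, for which the running time provably cannot be made independent of the data given the output.

Section 2 reviews related work and Section 3 gives background. Section 4 presents the results and the algorithm, Section 5 contains the proofs, and Section 6 concludes.

## 2. Related Work

Timing attacks on differentially private systems were demonstrated by Haeberlen et al. [12] and Jin et al. [14]. Balcer and Vadhan [3] and Ilvento [13] choose privacy parameters that make the relevant probabilities rational, and the former obtain strict time bounds. A strictly time-bounded program can be padded to constant time. Awan and Rao [1] make the number of iterations of a rejection sampler independent of the data. We count individual random bits, so the cost of an irrational acceptance probability is also visible.

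The closest work is that of Ben Dov, David, Naor and Tzalik [4], who introduced the joint privacy notion we use. They showed that a single distribution can be sampled in time independent of the sample exactly when it has finite support and rational probabilities. Our lower bounds start from the same fact, that finitely many coins give rational probabilities. They also showed that unbounded inputs force a loss of accuracy, and they convert an $\epsilon$-private mechanism into a jointly $\epsilon'$-private one for any $\epsilon'>\epsilon$, with a small change in its output distribution. Ratliff and Vadhan [17, 18] developed a framework for timing privacy and gave efficient conversions from bounded to unbounded inputs, again with $\epsilon'>\epsilon$ and a small change in distribution.

These results do not decide when the parameter and the distribution can both be kept, or determine the cost as $\epsilon'$ approaches $\epsilon$. Our criterion also differs from that of [4], since it allows the output probabilities and most of their ratios to be irrational.

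We use the decision-tree view of sampling due to Knuth and Yao [15], the approximation theorems of Baker [2] and Schmidt [19], and the idea of Ding et al. [6] of rounding gaps with a random permutation.

## 3. Background

### 3.1. Differential Privacy

The inputs are the vertices of a finite connected graph $\mathcal X$ whose edges join adjacent inputs. A mechanism has a countable set of outputs and returns $y$ on input $x$ with probability $P_x(y)$. Throughout, $\epsilon>0$ and
$$\alpha=e^\epsilon .$$
The mechanism is *$\epsilon$-differentially private* if $P_x(y)\le\alpha P_{x'}(y)$ for all adjacent $x,x'$ and all $y$. We discard outputs that never occur, so every $P_x(y)$ is positive.

We write $\log$ for $\log_2$, and $\mathrm{Geo}(p)$ for the distribution with mass $p(1-p)^i$ at $i=0,1,\dots$.

### 3.2. Timing Privacy

A *sampler* reads independent fair bits and halts with probability 1. Let $Y$ be its output and $T$ the number of bits it reads. We write $\Pr_x$ for probabilities on input $x$. The sampler is *exact* if $\Pr_x(Y=y)=P_x(y)$ for all $x$ and $y$.

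**Definition 3.1** ([4, 17]). A sampler is *jointly $\epsilon'$-private* if the pair $(Y,T)$ is $\epsilon'$-differentially private.

Our lower bounds use only one property of $T$:
$$\Pr_x(Y=y,\ T\le t)\ \text{ is an integer multiple of }2^{-t}. \tag{1}$$
They therefore also hold when $T$ counts the steps of a machine that reads at most one random bit per step. Our efficient algorithms protect both counts. For them we make the standard assumption that a deterministic computation with a known step bound can be padded to a fixed number of steps.

### 3.3. Rational Approximation

Let $\|z\|$ be the distance from a real number $z$ to the nearest integer. For an integer $m\ge0$ and a real $\delta\ge0$, define
$$H_m(\delta)=\min\{N\in\mathbb Z_{\ge1}:\ \|N\alpha^i\|\le\delta N\text{ for }i=1,\dots,m\}.$$
This is the least common denominator with which $\alpha,\dots,\alpha^m$ can all be approximated to within $\delta$. It is nonincreasing in $\delta$ and finite for $\delta>0$. The value $H_m(0)$ is finite exactly when $m=0$ or $\alpha$ is rational.

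**Theorem 3.2** (Baker [2], Schmidt [19]). Let $\theta_1,\dots,\theta_\mu$ be either the exponentials of distinct nonzero rationals, or real algebraic numbers such that $1,\theta_1,\dots,\theta_\mu$ are linearly independent over $\mathbb Q$. For each $\kappa>0$, only finitely many positive integers $N$ satisfy $N^{1+\kappa}\prod_i\|N\theta_i\|<1$.

Let $\mu\ge1$, and suppose that $\epsilon$ is rational or that $\alpha$ is algebraic of degree greater than $\mu$. It follows that for each $\kappa>0$ there is $c>0$ such that
$$\max_{1\le i\le\mu}\|N\alpha^i\|\ge cN^{-1/\mu-\kappa}\qquad\text{for all }N\ge1. \tag{2}$$
We also use Dirichlet's theorem: for each integer $Q\ge1$, some positive integer $N\le Q^\mu$ has $\|N\alpha^i\|\le1/Q$ for $i=1,\dots,\mu$.

## 4. Algorithms

### 4.1. The Noisy Top-k with Gap Algorithm

Fix $n>k\ge1$, an integer $R\ge1$, and a resolution $\gamma$ that is the reciprocal of a positive integer. The input is a vector of query answers $q\in\{0,\gamma,\dots,R\}^n$. The queries are arbitrary queries of sensitivity 1, so two vectors are adjacent if they differ by at most 1 in every coordinate. Put
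$$\lambda=\frac{\epsilon}{2k},\qquad \nu=\frac{2k}{\gamma},\qquad\rho=e^{-\lambda\gamma},\qquad\text{so that }\rho^\nu=e^{-\epsilon}.$$

The mechanism $\mathcal M$ adds independent exponential noise $X_i$ of rate $\lambda$ to each $q_i$. Let $j_1,\dots,j_{k+1}$ index the largest noisy answers in decreasing order. Let $g_a$ be the difference between the noisy answers of $j_a$ and $j_{a+1}$, rounded down to a multiple of $\gamma$. The output is $y=((j_1,g_1),\dots,(j_k,g_k))$. This is the mechanism implemented in [6]. We call $j_1,\dots,j_k$ the *winners* and all other indices the *losers*.

We will need a discrete description of $\mathcal M$. Write
$$X_i=2kA_i+\gamma B_i+F_i,\qquad A_i\in\mathbb Z_{\ge0},\quad B_i\in\{0,\dots,\nu-1\},\quad F_i\in[0,\gamma).$$
The exponential density factorizes, so all these variables are independent. Here $A_i\sim\mathrm{Geo}(1-e^{-\epsilon})$, and $\Pr(B_i=b)$ is proportional to $\rho^b$.

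The ranks of the $F_i$ form a uniform permutation $\pi$, and as in [6], only these ranks matter. Set $z_i=q_i+2kA_i+\gamma B_i$ and sort the pairs $(z_i,\pi(i))$ in decreasing lexicographic order. This gives $j_1,\dots,j_{k+1}$, and
$$g_a=z_{j_a}-z_{j_{a+1}}-\gamma\cdot\mathbf 1[\pi(j_a)<\pi(j_{a+1})]. \tag{3}$$

### 4.2. Why the Running Time Complicates the Implementation

Suppose that $P_x(y)=\alpha P_{x'}(y)$ for adjacent $x,x'$. An exact, jointly $\epsilon$-private sampler has
$$\Pr_x(Y=y,T=t)\le\alpha\Pr_{x'}(Y=y,T=t)$$
for every $t$. The two sides have equal sums over $t$, so every one of these inequalities is an equality. By (1), $\alpha$ must be rational. To make this obstruction quantitative, we measure how far such equalities can be chained.

**Definition 4.1.** Fix an output $y$. An ordered pair $(x,x')$ of adjacent inputs is *tight* if $P_x(y)=\alpha P_{x'}(y)$. Viewed as undirected edges, the tight pairs divide $\mathcal X$ into connected components. On a component $C$ we have
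$$P_x(y)=c_C\,\alpha^{h(x)},\qquad c_C=\min_{x'\in C}P_{x'}(y),$$
for integers $h(x)\ge0$. The *depth* of $y$ is $m(y)=\max_{x\in\mathcal X}h(x)$.

Both outputs of binary randomized response have depth 1. For the geometric mechanism [10] on a count in $\{0,\dots,R\}$, an output $y$ in that range has depth $\max(y,R-y)$.

### 4.3. The Number of Random Bits Needed

Our main theorem holds for every real $\epsilon>0$.

**Theorem 4.2.** Consider any $\epsilon$-differentially private mechanism on $\mathcal X$. For each output $y$ there is a constant $K_y$ such that the following hold for all $\eta\in[0,1]$.

(a) If an exact, jointly $(\epsilon+\eta)$-private sampler has $\Pr_x(T\le t\mid Y=y)\ge\frac12$ for some $x$, then
$$t\ge\log H_{m(y)}(K_y\eta).$$

(b) Suppose that $\eta>0$, or that $H_{m(y)}(0)$ is finite for all $y$. Then there is a single exact, jointly $(\epsilon+\eta)$-private sampler such that, for all $x$, $y$ and integers $j\ge1$,
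$$\Pr_x\Big(T>\log H_{m(y)}\big(2^{-j}\eta/K_y\big)+j+K_y\ \Big|\ Y=y\Big)\le2^{1-j}.$$

Taking $j=2$, the best possible median number of bits for output $y$ is $\log H_{m(y)}(\Theta(\eta))+O(1)$. Part (b) counts random bits and makes no claim about computation. Setting $\eta=0$ tells us when the running time can be free.

**Corollary 4.3.** An exact, jointly $\epsilon$-private sampler exists if and only if $e^\epsilon$ is rational or no output has a tight pair.

For the usual choices of $\epsilon$, we can find the leading constant.

**Corollary 4.4.** If $\epsilon$ is rational, let $\mu(y)=m(y)$. If $e^\epsilon$ is algebraic of degree $s$, let $\mu(y)=\min(m(y),s-1)$. In both cases, as $\eta\to0$:

(a) Whenever an exact, jointly $(\epsilon+\eta)$-private sampler outputs $y$, on any input,
$$T\ge\Big(\frac{\mu(y)}{\mu(y)+1}-o(1)\Big)\log\frac1\eta .$$
This remains true if the sampler's output probabilities are only within $\eta$ of the $P_x(y)$.

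(b) Some exact, jointly $(\epsilon+\eta)$-private sampler has, for all $x$ and $y$,
$$\mathbb E_x[T\mid Y=y]\le\Big(\frac{\mu(y)}{\mu(y)+1}+o(1)\Big)\log\frac1\eta .$$

The $o(1)$ terms depend only on $\eta$, the mechanism and $y$.

For example, randomized response with $\epsilon=1$ needs $(\frac12+o(1))\log(1/\eta)$ bits. To apply these results to $\mathcal M$, we determine all of its tight pairs.

**Theorem 4.5.** The output $y=((j_1,g_1),\dots,(j_k,g_k))$ of $\mathcal M$ has depth
$$m(y)=\min\Big(R,\ \Big\lfloor\frac{R+g_k}{2}\Big\rfloor\Big).$$
Consequently, $\mathcal M$ has an exact, jointly $\epsilon$-private sampler if and only if $e^\epsilon$ is rational. In particular, it has none when $\epsilon$ is rational.

The formula also shows why the bound $R$ is needed, by an argument in the spirit of [4]. Under any finite joint privacy parameter, a pair $(y,t)$ that is possible on one input is possible on all inputs, and by (1) it then has probability at least $2^{-t}$. Some input has $P_q(y)\le e^{-\epsilon m(y)}$, so $t\ge\epsilon\lfloor R/2\rfloor\log e$. Hence an exact implementation that does not depend on $R$, such as that of [6], has no finite joint privacy parameter once $R$ is large.

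### 4.4. An Implementation Whose Running Time Is Free

Now let $e^{-\epsilon}=u/v$ for positive integers $u<v$. If $\rho$ is also rational, the noise can be built from rational coins and padded in the usual way.

In general $\rho=(u/v)^{1/\nu}$ is irrational, and then the time cannot be made independent of the data given the output. To see this, let all answers equal 1 and lower one winner of $y$ by $\gamma$. By formula (7) below, this multiplies the probability of $y$ by exactly $\rho$. If $T$ had the same conditional law given $y$ on both inputs, (1) would make $\rho$ rational.

We instead write $\mathcal M$ as an average of mechanisms with rational probabilities, each of which is $\epsilon$-differentially private. This takes three steps.

**Clipping the gaps.** Let $\bar y$ be the output with each $g_a$ replaced by $\min(g_a,R)$. The clipped parts can be restored without looking at the data (Lemma 5.4).

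**Isolating the irrational part.** Let $W=\sum_iB_i$, and let $C_w$ be the number of vectors in $\{0,\dots,\nu-1\}^n$ with sum $w$, for $0\le w\le n(\nu-1)$. Given $W=w$, the vector $B$ is uniform on these $C_w$ vectors. Thus $\rho$ enters only through
$$\beta(w)=\Pr(W=w)=C_w\,\rho^w\Big(\frac{1-\rho}{1-u/v}\Big)^n. \tag{4}$$
All other randomness behind $\bar y$ can be packed into one uniform integer $r\in\{0,\dots,\Omega-1\}$. We then have $\bar y=\Phi(q,W,r)$ for a deterministic map $\Phi$ (Lemma 5.5).

**Rounding without breaking equalities.** Let $d$ be the degree of $\rho$ over $\mathbb Q$. Round each of $\rho,\dots,\rho^{d-1}$ at random, without bias, to one of the two nearest multiples of $2^{-\ell}$. Together with $\varphi(1)=1$, these values define a $\mathbb Q$-linear map $\varphi:\mathbb Q(\rho)\to\mathbb Q$. Because $\alpha$ is rational, $\varphi$ preserves every tight constraint exactly. For a polynomially large $\ell$, it preserves the other constraints too (Lemma 5.6).

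> **Algorithm 1: Noisy Top-k with Gap (Free Running Time)**
>
> **Input:** answers $q$; public parameters $n,k,R,\gamma$ and $e^{-\epsilon}=u/v$.
>
> 1. Sample $\varphi$. Compute the rationals $\varphi(\beta(w))$ and a common denominator $\Omega'$.
> 2. Draw uniform integers $r\in[0,\Omega)$ and $r'\in[0,\Omega')$ by rejection sampling, with each attempt padded to a fixed length.
> 3. Use $r'$ to select $W=w$ with probability $\varphi(\beta(w))$, and compute $\bar y=\Phi(q,W,r)$. Pad this line to a fixed length.
> 4. For each $a$ whose clipped gap equals $R$, add $\gamma\cdot\mathrm{Geo}(1-\rho^a)$ to that gap. Return the result.

**Theorem 4.6.** Algorithm 1 is an exact, jointly $\epsilon$-private sampler for $\mathcal M$. Its expected running time is polynomial in $n$, $R$, $1/\gamma$, $1/\epsilon$ and $\log v$.

The same algorithm handles rational $\epsilon$ once some public noise has been added.

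**Corollary 4.7.** For rational $\epsilon$ and $0<\eta\le1$, the mechanism $\mathcal M$ has an exact, jointly $(\epsilon+\eta)$-private sampler whose expected running time is polynomial in $n$, $R$, $1/\gamma$, $\epsilon+1/\epsilon$, the bit length of $\epsilon$, and $\log(1/\eta)$.

## 5. Proofs

### 5.1. The Bounds on Random Bits

We first show that a sampler stopped at any time yields rational approximations to the powers of $\alpha$.

**Lemma 5.1.** For each output $y$, of depth $m$, there are an input $x_0$ and a constant $K'$ with the following property. Let $\eta\in[0,1]$, and let a jointly $(\epsilon+\eta)$-private sampler satisfy $|\Pr_x(Y=y)-P_x(y)|\le\eta$ for all $x$. Then for every integer $t\ge0$, the integer $N=2^t\Pr_{x_0}(Y=y,T\le t)$ satisfies
$$\|N\alpha^i\|\le K'\eta\,2^t\qquad(i=1,\dots,m).$$

*Proof.* Write $a_x=\Pr_x(Y=y,T\le t)$ and $b_x=\Pr_x(Y=y,T>t)$. Let $(x,x')$ be tight. By joint privacy, both $a_x-\alpha a_{x'}$ and $b_x-\alpha b_{x'}$ are at most $\alpha(e^\eta-1)\le2\alpha\eta$. By tightness, their sum is at least $-(1+\alpha)\eta\ge-2\alpha\eta$. Hence $|a_x-\alpha a_{x'}|\le4\alpha\eta$. Since $h(x)=h(x')+1\ge1$,
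$$\big|a_x\alpha^{-h(x)}-a_{x'}\alpha^{-h(x')}\big|\le4\eta .$$

Take a component in which $h$ attains the value $m$. Since $h$ changes by 1 along each tight pair, this component contains inputs $x_0,\dots,x_m$ with $h(x_i)=i$. Summing along a path from $x_0$ to $x_i$ gives
$$|a_{x_i}-\alpha^ia_{x_0}|\le4|\mathcal X|\alpha^m\eta.$$
Multiply by $2^t$ and apply (1). ∎

*Proof of Theorem 4.2(a).* Let $p_{\min}=\min_xP_x(y)$. By joint privacy and the connectivity of $\mathcal X$,
$$\Pr_{x_0}(Y=y,T\le t)\ge p_0:=\tfrac12\,p_{\min}\,e^{-(\epsilon+1)|\mathcal X|}.$$
The integer $N$ of Lemma 5.1 therefore satisfies $0<p_02^t\le N\le2^t$, and so $\|N\alpha^i\|\le(K'/p_0)\eta N$ for $i\le m$. Thus $2^t\ge H_m(K_y\eta)$ for any $K_y\ge K'/p_0$. ∎

*Proof of Theorem 4.2(b).* We specify the joint law of $(Y,T)$ one output at a time, and then realize it by decision trees.

Fix $y$, with depth $m$ and $p_{\min}$ as above. Since $\mathcal X$ is finite, there is $\Delta\in(0,1]$ such that $P_x(y)\le e^{\epsilon-\Delta}P_{x'}(y)$ for every ordered adjacent pair that is not tight. Choose a positive integer $L$ with $2^{1-L}\le\Delta p_{\min}/8$. For $j\ge1$ set
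$$\delta_j=2^{-j}\eta\Delta/24,\qquad N_j=H_m(\delta_j),\qquad t_j=\lceil\log N_j\rceil+j+L .$$
The $N_j$ are finite and nondecreasing, so the $t_j$ are strictly increasing. Choose integers $n_{j,i}$ with $|n_{j,i}/N_j-\alpha^i|\le\delta_j$ for $0\le i\le m$.

For each component $C$, let $b_{j,C}$ be $(1-2^{-j})c_C$ rounded down to a multiple of $N_j2^{-t_j}$. The rounding error lies in $[0,2^{-j-L}]$. For $x\in C$ define
$$S_j(x)=b_{j,C}\,\frac{n_{j,h(x)}}{N_j},\qquad w_j(x)=S_j(x)-S_{j-1}(x),$$
with $S_0(x)=b_{0,C}=0$. Then $w_j(x)$ is an integer multiple of $2^{-t_j}$, and
$$\sum_jw_j(x)=\lim_jS_j(x)=P_x(y).$$
Our sampler will have $\Pr_x(Y=y,T=t_j)=w_j(x)$.

We have $|b_{j,C}-b_{j-1,C}-2^{-j}c_C|\le2^{1-j-L}$ and $|S_j(x)-b_{j,C}\alpha^{h(x)}|\le c_C\delta_j\le P_x(y)\delta_j$. It follows that
$$w_j(x)=2^{-j}P_x(y)\,(1+\sigma_{j,C}+\tau_{j,x}),\qquad|\sigma_{j,C}|\le\frac\Delta8,\quad|\tau_{j,x}|\le\frac{\eta\Delta}8 . \tag{5}$$
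In particular $w_j(x)>0$. The error $\sigma_{j,C}$ need not shrink with $\eta$, but it is the same throughout a component.

To check privacy, we use $\frac{1+z}{1-z}\le e^{3z}$ for $0\le z\le\frac14$. If an adjacent pair $(x,x')$ is not tight, then (5) gives
$$\frac{w_j(x)}{w_j(x')}\le e^{\epsilon-\Delta}\,\frac{1+\Delta/4}{1-\Delta/4}\le e^\epsilon .$$
If it is tight, then both inputs lie in the same component, and $1+\sigma_{j,C}\ge\frac78$. So
$$\frac{w_j(x)}{w_j(x')}\le e^\epsilon\,\frac{1+\eta/7}{1-\eta/7}\le e^{\epsilon+\eta}.$$

Now fix $x$ and carry out this construction for all outputs. We need a binary tree with $2^{t_j}w_j(x)$ leaves labeled $y$ at level $t_j$, for every $y$ and $j$. Build it one level at a time. The number of available nodes at level $t$ is $2^t$ times the probability not assigned at earlier levels. The prescribed probabilities sum to 1, so there are always enough nodes, and a random walk down the tree reaches a leaf with probability 1.

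Finally, (5) gives $\Pr_x(T>t_j\mid Y=y)\le\frac54\cdot2^{-j}$. This proves the claim for any $K_y\ge\max(24/\Delta,L+1)$. ∎

*Proof of Corollary 4.4.* Write $m=m(y)$ and $\mu=\mu(y)$. If $\mu=0$, then $H_m$ is bounded, so (a) is trivial and (b) follows from Theorem 4.2(b). Assume $\mu\ge1$.

(a) Suppose $y$ can be output by time $t$ on some input. By joint privacy the same is true on $x_0$, so the integer in Lemma 5.1 satisfies $1\le N\le2^t$. By (2),
$$K'\eta2^t\ge cN^{-1/\mu-\kappa}\ge c\,2^{-t(1/\mu+\kappa)}.$$
Hence $t\ge\log\big(c/(K'\eta)\big)\big/(1+1/\mu+\kappa)$, and $\kappa>0$ is arbitrary.

(b) For a large integer $Q$, take $N\le Q^\mu$ from Dirichlet's theorem. By (2), $N\ge Q^{\mu-o(1)}$. Fractions with denominator $N$ therefore approximate $\alpha,\dots,\alpha^\mu$ to within $1/(QN)\le Q^{-\mu-1+o(1)}$. Hence, for each $\kappa>0$ and all $0<\delta\le1$,
$$H_\mu(\delta)=O\big(\delta^{-\mu/(\mu+1)-\kappa}\big).$$
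If $m>\mu$, the remaining powers of $\alpha$ are fixed rational combinations of $1,\alpha,\dots,\alpha^\mu$. Approximating them multiplies the denominator and the error by constants, so the same bound holds for $H_m$.

By Theorem 4.2(b), given $Y=y$ we have
$$T\le\Big(\frac{\mu}{\mu+1}+\kappa\Big)\log\frac1\eta+O(j)$$
except with probability $2^{1-j}$. The bound on the expectation follows. ∎

### 5.2. The Tight Pairs of Noisy Top-k with Gap

Fix an output $y$, with winner set $J$ and loser set $J^c$. Let $\xi=(\xi_1,\dots,\xi_k)$ be the unrounded gaps, and let $G_a=\xi_a+\dots+\xi_k$ be the lead of $j_a$ over the best loser. Then $P_q(y)$ is the integral of a density $p_q(\xi)$ over the box $\prod_a[g_a,g_a+\gamma)$.

Let $f$ and $F$ be the density and distribution function of the noise. Conditioning on the identity and value of the best loser gives
$$p_q(\xi)=\sum_{i\in J^c}\int f(t-q_i)\prod_{a=1}^kf(t+G_a-q_{j_a})\prod_{l\in J^c\setminus\{i\}}F(t-q_l)\,dt. \tag{6}$$
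Equivalently, with $M=\max_{l\in J^c}(q_l+X_l)$ and $s=\max_a(q_{j_a}-G_a)$,
$$p_q(\xi)=\lambda^k\exp\Big(\lambda\sum_a(q_{j_a}-G_a)\Big)\ \mathbb E\big[e^{-k\lambda M}\,\mathbf 1[M\ge s]\big]. \tag{7}$$
These formulas hold for all real $q$, and adding a constant to every answer leaves $p_q$ unchanged.

**Lemma 5.2.** Let $q'$ be obtained from $q$ by lowering the answers in a set $S$ by $\gamma$. Then $p_{q'}(\xi)\ge\rho^kp_q(\xi)$. Equality holds exactly in the following two cases.

- **(I)** $S=J$, and $s\le\max_{l\in J^c}q_l$.
- **(II)** There is a single loser $l$, the set $S$ contains every index except one winner $j_a$, and $q_{j_a}-G_a=\max(s,q_l)$.

*Proof.* Suppose first that $J\subseteq S$, and use (7) with the same noise for both inputs. The factor in front is multiplied by $\rho^k$, the threshold $s$ becomes $s-\gamma$, and $M$ becomes some $M'\in[M-\gamma,M]$. So the quantity inside the expectation does not decrease.

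If $S$ also contains a loser, then with positive probability $M\ge s$ and $M'<M$, and the inequality is strict. If $S=J$, equality means $\Pr(s-\gamma\le M<s)=0$. Since $M$ has positive density exactly above $\max_{l\in J^c}q_l$, this is condition (I).

Now suppose that $S$ misses a winner, and use (6). In each term, at most $k$ of the $k+1$ factors $f$ have their argument raised by $\gamma$, and $f(z+\gamma)\ge\rho f(z)$ for all $z$. The factors $F$ do not decrease. This proves the inequality.

Every term of (6) is positive, so equality requires exactly $k$ shifted factors $f$ in each term. Thus $S$ contains every loser and misses exactly one winner $j_a$. If there were two losers, some factor $F$ would increase strictly, so there is a single loser $l$. The integrand is then supported on $t\ge\max(s,q_l)$, where it is multiplied by exactly $\rho^k$. Equality holds if and only if this support does not grow, which is condition (II). ∎

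For a set $S$, let $e_S$ be the vector equal to $-1$ on $S$ and $+1$ elsewhere.

**Lemma 5.3.** An adjacent pair $(q,q')$ is tight if and only if $q'=q+e_S$ for a set $S$ such that (I) or (II) holds at $q$ for almost every $\xi$ in the box. Moreover, all tight pairs that contain a given input have the same $S$.

*Proof.* Subtracting 1 from every coordinate of $q'$ does not change $p_{q'}$. The resulting vector is reached from $q$ in $2/\gamma$ steps, where step $r$ lowers the set
$$S_r=\{i:\ q_i-q'_i+1\ge r\gamma\}$$
by $\gamma$. Lemma 5.2 gives $p_{q'}\ge\rho^{2k/\gamma}p_q=e^{-\epsilon}p_q$, which recovers the known privacy guarantee of $\mathcal M$.

The pair is tight exactly when every step is an equality for almost every $\xi$. In both (I) and (II) the lowered set has $k$ elements. The $S_r$ are nested, so they must all equal one set $S$, and then $q'=q+e_S$. Conversely, (I) and (II) remain true as $S$ is lowered, so equality in the first step gives equality in all steps.

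It also follows that the condition for $S$ holds at both ends of a tight pair. If $n>k+1$, the only possibility is $S=J$. If $n=k+1$, both conditions say that the index outside $S$ attains the largest of the numbers
$$q_{j_1}-G_1,\ \dots,\ q_{j_k}-G_k,\ q_l.$$
These numbers are distinct for almost every $\xi$, so the input determines $S$. ∎

*Proof of Theorem 4.5.* By Lemma 5.3, each component with more than one input is a path $q,\ q+e_S,\ \dots,\ q+me_S$, along which the probability of $y$ falls by a factor $\alpha$ at each step. Every coordinate moves by $m$, so $m\le R$.

In case (I), the winners go down and the losers go up. So $q_{j_k}\ge m$, and every loser has $q_l\le R-m$. Condition (I) gives $m-\xi_k\le R-m$ for almost every $\xi_k\in[g_k,g_k+\gamma)$. Hence $2m\le R+g_k$.

In case (II), we have $q_{j_a}\le R-m$, $q_l\ge m$ and $q_{j_a}\ge q_l$. Hence $2m\le R$.

For the converse, let $m=\min(R,\lfloor(R+g_k)/2\rfloor)$. Give every winner the answer $m$ and every loser the answer $R-m$. Then $s\le m-g_k\le R-m$, so (I) holds. Adding $e_J$ preserves (I), and it can be added $m$ times without leaving the domain. This proves the formula.

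Outputs with $g_k\ge R$ have depth $R\ge1$, so the remaining claims follow from Corollary 4.3 and the irrationality of $e^\epsilon$ for rational $\epsilon>0$. ∎

### 5.3. Correctness of Algorithm 1

The next three lemmas justify the three steps of Section 4.4.

**Lemma 5.4.** Given the clipped output $\bar y$, the variables $(g_a-R)/\gamma$ for those $a$ with $g_a\ge R$ are independent with laws $\mathrm{Geo}(1-\rho^a)$, whatever the input.

*Proof.* If $\xi_a\ge R$, then $q_{j_b}-G_b\le0\le M$ for every $b\le a$. For $b>a$, the lead $G_b$ does not involve $\xi_a$. So on this range, the expectation in (7) does not depend on $\xi_a$. Since $\sum_bG_b=\sum_bb\,\xi_b$, raising a gap $g_a\ge R$ by $\gamma$ multiplies $P_q(y)$ by exactly $\rho^a$. ∎

Below, "polynomial" means polynomial in the parameters listed in Theorem 4.6.

**Lemma 5.5.** There are an integer $\Omega$, depending only on the public parameters, and a deterministic map $\Phi$, both computable in polynomial time, with the following property. If $W\sim\beta$ and $r$ is independent and uniform on $\{0,\dots,\Omega-1\}$, then $\Phi(q,W,r)$ has the law of the clipped output of $\mathcal M$ on $q$.

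*Proof.* Suppose two consecutive distinct values among the $A_i$ differ by at least $R+1$. Then the corresponding $z_i$ differ by at least
$$2k(R+1)-R-(2k-\gamma)\ge R+\gamma.$$
So their order is fixed, and by (3) any gap between them is at least $R$. The clipped output is therefore unchanged if we subtract $\min_iA_i$ from all $A_i$ and shrink each such difference to exactly $R+1$. Call the resulting vector $\tilde A$.

View $A_i$ as the round in which item $i$ is eliminated, when in rounds $0,1,\dots$ each surviving item is eliminated independently with probability $1-u/v$. Passing to $\tilde A$ only deletes rounds without eliminations. Thus $\tilde A$ is generated by the same process with one change: in round 0, and after any $R$ consecutive rounds without an elimination, we condition on at least one elimination. This process lasts at most $n(R+1)$ rounds.

With $i$ survivors, the law of the number eliminated has denominator $v^i$, or $v^i-u^i$ in a conditioned round. Given that number, the eliminated set can be read from a uniform permutation of the survivors. We also need the uniform permutation $\pi$, and a uniform choice of $B$ among the $C_W$ vectors with sum $W$. These vectors can be counted and indexed by dynamic programming.

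Each of these choices can be made from one uniform integer modulo
$$\Omega_0=n!\,\prod_wC_w\,\prod_{i=1}^nv^i(v^i-u^i).$$
Take $\Omega=\Omega_0^{\,2n(R+1)+2}$, which has polynomially many bits. The map $\Phi$ makes the choices from the base-$\Omega_0$ digits of $r$, evaluates (3), and clips the gaps. ∎

Let $\bar P_q$ be the law of the clipped output. By Lemma 5.5,
$$\bar P_q(\bar y)=\frac1\Omega\sum_w\beta(w)\cdot\#\{r:\Phi(q,w,r)=\bar y\}. \tag{8}$$

**Lemma 5.6.** One can compute in polynomial time a polynomially bounded integer $\ell$ with the following property. Let $\varphi:\mathbb Q(\rho)\to\mathbb Q$ be $\mathbb Q$-linear, with $\varphi(1)=1$ and $|\varphi(\rho^i)-\rho^i|\le2^{-\ell}$ for $0<i<d$. Then $w\mapsto\varphi(\beta(w))$ is a probability distribution, and
$$\varphi(\bar P_q(\bar y))\le\alpha\,\varphi(\bar P_{q'}(\bar y))\qquad\text{for all }\bar y\text{ and all adjacent }q,q'.$$

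*Proof.* Every conjugate of $\rho$ is a root of $z^\nu-u/v$, so it has modulus $\rho<1$. The constant term of the minimal polynomial of $\rho$ therefore has modulus $\rho^d$. Hence $d$ is the least positive integer for which $\rho^d$ is rational, and it can be found by extracting integer roots.

Expanding (4) and reducing powers of $\rho$, we can write in polynomial time
$$\beta(w)=\frac1{E_0}\sum_{i<d}\beta_{w,i}\,\rho^i$$
with integers $\beta_{w,i}$ and a positive integer $E_0$. Put $E=v\Omega\sum_{w,i}|\beta_{w,i}|$ and $\ell=\lceil\log(v^{d^2}E^d)\rceil$.

Consider the nonnegative numbers $\beta(w)$ and $\alpha\bar P_{q'}(\bar y)-\bar P_q(\bar y)$. By (8) and $\alpha=v/u$, each is a positive rational multiple of a combination of the $\beta(w)$ with integer coefficients of absolute value at most $v\Omega$. So each is a positive rational multiple of a number
$$\zeta=\sum_{i<d}\zeta_i\rho^i\ge0,\qquad\zeta_i\in\mathbb Z,\qquad\sum_i|\zeta_i|\le E .$$

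We claim that $\varphi(\zeta)\ge0$. This is clear if $\zeta=0$. Otherwise $v^d\zeta$ is a nonzero algebraic integer, because $v\rho$ is an algebraic integer. Its images under the $d$ embeddings of $\mathbb Q(\rho)$ into $\mathbb C$ have modulus at most $v^dE$, and their product is a nonzero integer. Therefore
$$\zeta\ge v^{-d^2}E^{-(d-1)}\ge E\,2^{-\ell}\ge|\varphi(\zeta)-\zeta|,$$
which proves the claim.

Hence $\varphi(\beta(w))\ge0$, and these numbers sum to $\varphi(1)=1$. Also $\varphi\big(\alpha\bar P_{q'}(\bar y)-\bar P_q(\bar y)\big)\ge0$. Since $\alpha$ is rational, it can be moved outside $\varphi$. ∎

*Proof of Theorem 4.6.* **Exactness.** By (8) and linearity, given $\varphi$, Line 3 produces $\bar y$ with probability $\varphi(\bar P_q(\bar y))$. The rounding is unbiased on a basis of $\mathbb Q(\rho)$, so $\mathbb E[\varphi(\zeta)]=\zeta$ for every $\zeta\in\mathbb Q(\rho)$. Thus $\bar y$ has law $\bar P_q$. By Lemma 5.4, Line 4 produces the law of $\mathcal M$.

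**Privacy.** Condition on all bits read in Line 1 and on the numbers of attempts in Line 2. Their law does not depend on $q$, and they determine the time and the number of bits used by Lines 1–3. Under this conditioning, $r$ and $r'$ are still independent and uniform. So $\bar y$ is $\epsilon$-differentially private by Lemma 5.6. The whole execution of Line 4 is a post-processing of $\bar y$. Averaging over the conditioning proves joint $\epsilon$-privacy.

**Running time.** Binary digits of powers of $\rho$ can be computed in polynomial time by integer root extraction. A coin whose bias has computable digits can be flipped by comparing fair bits with those digits, and the number of comparisons has a geometric tail. This implements the rounding in Line 1. Each attempt in Line 2 succeeds with probability at least $\frac12$. Line 3 takes polynomial time by Lemma 5.5. Line 4 flips at most $k/(1-\rho)\le k(1+\nu/\epsilon)$ biased coins in expectation. ∎

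*Proof of Corollary 4.7.* Choose a rational $\rho'\in[\rho e^{-\eta/\nu},\rho]$ with polynomially many bits, and let $\epsilon'=\nu\ln(1/\rho')$. Then $e^{\epsilon'}$ is rational and $\epsilon\le\epsilon'\le\epsilon+\eta$.

We use the standard fact that geometric noise can be widened by adding independent noise (compare [11]). Let
$$\theta=\frac{(1-\rho)\rho'}{(1-\rho')\rho}\le1.$$
Independently for each $i$, set $O_i=0$ with probability $\theta$, and otherwise draw $O_i\sim\mathrm{Geo}(1-\rho)$. The identity of generating functions
$$\frac{1-\rho'}{1-\rho'z}\Big(\theta+(1-\theta)\frac{1-\rho}{1-\rho z}\Big)=\frac{1-\rho}{1-\rho z}$$
shows that $O_i$ plus an independent $\mathrm{Geo}(1-\rho')$ variable has law $\mathrm{Geo}(1-\rho)$.

In (3), the noise enters only through $\pi$ and the variables $\nu A_i+B_i\sim\mathrm{Geo}(1-\rho)$. Hence $\mathcal M$ with budget $\epsilon$ on $q$ has the same law as $\mathcal M$ with budget $\epsilon'$ on $q+\gamma O$.

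Sample $O$ exactly, before reading the data, by comparing fair bits with increasingly precise values of $\theta$ and $\rho$. Then run Algorithm 1 on $q+\gamma O$, with budget $\epsilon'$ and bound $R+\lceil\gamma\max_iO_i\rceil$, performing the addition inside the padded line. Given the bits used for $O$, this is jointly $\epsilon'$-private by Theorem 4.6. The $O_i$ have geometric tails, so the expected running time is polynomial. ∎

## 6. Conclusion

For bounded query answers, the running time of Noisy Top-k with Gap can be as free as its gaps, but only when $e^\epsilon$ is rational. For rational $\epsilon$, the unavoidable extra cost decays exponentially in the number of random bits, and we determined the exponent for every output. This cost is a limit on exact guarantees and does not amount to a practical attack. A library that wants exact sampling and timing privacy at the stated budget should take $e^\epsilon$, rather than $\epsilon$, as its rational parameter.

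We have not optimized or benchmarked Algorithm 1, and we do not claim that the efficient sampler of Corollary 4.7 attains the optimal leading constant. It remains open whether a free running time can also be nearly linear in $n+R$.
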